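\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\one}{\bm{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Lower Bounds for Sparse Approximation in Numerical Semigroups, Tight When Two Generators Are Removed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

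\begin{abstract}
Let $b$ be a non-negative integer combination of positive integers $a_1\le\dots\le a_n$. How close to $b$ can one get with only $k<n$ of these generators? Kuhlmann, Oertel and Weismantel showed that the worst-case error lies between $2^{-k}a_1$ and $2\cdot 2^{-k}a_1$, and they determined it for $k\in\{1,2,n-1\}$. We improve their lower bound and their upper bound in every remaining case. For all $2\le k\le n-2$ we construct instances with error at least $\frac87\cdot2^{-k}a_1$, and the factor $\frac87$ grows to $1.1603\ldots$ as $n-k\to\infty$. For $k=n-2$ we prove a matching upper bound. It follows that the factor $2$ can always be replaced by $\frac{32}{21}$. The exact worst case for $3\le k\le n-3$ remains open, but it is now known within a factor of $1.32$.
\end{abstract}

\noindent\textbf{Keywords:} Integer Programming, Sparse Approximation, Numerical Semigroups, Sylvester's Sequence

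\section{Introduction}

An element of a semigroup with $n$ generators may need all of them in every exact representation. If only $k<n$ generators are allowed, one has to accept an error. Kuhlmann, Oertel and Weismantel \cite{KOW} proved that, for semigroups of positive numbers, the worst-case error has order $2^{-k}$ relative to the smallest generator. Their upper bound removes one generator at a time and adds up the errors. Their lower bound for general $k$ comes from a target with just one generator too many. The two bounds differ by a factor of up to $2$, so the question is how much the errors of several removals really accumulate.

To state this precisely, let $\ba\in\R^n$ with $0<a_1\le\dots\le a_n$ and let $1\le k\le n$. As in \cite{KOW}, put
\[
\app_k(\ba):=\sup_{b\in\ba^\top\Z^n_{\ge0}}\ \min\left\{|\ba^\top\bx-b| : \bx\in\Z^n_{\ge0},\ |\supp(\bx)|\le k\right\}.
\]
The parameter $\app_{a_1,k}(\ba)$ is defined in the same way with the constraint $|\supp(\bx)\setminus\{1\}|\le k-1$. Thus $\app_k(\ba)\le\app_{a_1,k}(\ba)$. We study the normalized worst case
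\[
c(n,k):=\sup\left\{\frac{2^k\cdot\app_k(\ba)}{a_1} : \ba\in\Z^n,\ 0<a_1\le\dots\le a_n\right\}.
\]
Let $t_0:=1$ and $t_{i+1}:=t_i(t_i+1)$, so that the numbers $t_i+1=2,3,7,43,\dots$ form Sylvester's sequence. For $d\ge1$ define
\[
\varphi(d):=\sum_{i=1}^d\frac1{t_i}\qquad\text{and}\qquad\psi(d):=\frac{4\varphi(d)}{2\varphi(d)+1}.
\]
The sequence $\psi(d)$ starts with $1,\frac87,\frac{29}{25}$ and increases to $1.1603\ldots$.

\subsection{Related literature}

The closest work is \cite{KOW}. For $1\le k\le n-1$, Proposition~1 and Theorem~3 of that paper give
\begin{equation}\label{eq:known}
1\le c(n,k)\le 2-2^{k+1-n}.
\end{equation}
It also shows that $c(n,1)=c(n,n-1)=1$ and $c(n,2)=\psi(n-2)$. We know of no improvement of either side of \eqref{eq:known} for $3\le k\le n-2$. In particular, it was conceivable that the excess of $c(n,2)$ over $1$ disappears for larger $k$.

Exact representations are better understood. For integral $\ba$, at most $1+\lfloor\log_2a_1\rfloor$ generators are needed \cite{AADO}. The standard tool is to exchange two subsums with the same value, as in Eisenbrand and Shmonin \cite{ES}. An approximate version of this exchange drives the upper bound in \eqref{eq:known}, and we build on it. We also use Gomory's idea \cite{Gom} of applying the pigeonhole principle to all integer vectors below a given solution.

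Sylvester's sequence enters through the theorem of Kohli and Krishnamurti \cite{KK} on knapsack solutions with one item type. Chirkov, Gribanov and Zolotykh \cite{CGZ} extend that theorem to several constraints. They also report that bounds for two or more item types appear in \cite{CS}, which we know only from their account. These papers bound the relative loss in an objective value. Our problem differs in that the error is measured modulo $a_1$ and may have either sign.

\subsection{Contributions}

In Theorem~\ref{thm:lower} we construct instances showing that
\[
c(n,k)\ge\psi(n-k)\qquad\text{for all }2\le k\le n-1.
\]
So the accumulation of errors observed for $k=2$ persists at full strength for every larger $k$. The construction couples the binary example and the Sylvester example of \cite[Propositions~1 and~2]{KOW} in such a way that neither part can stand in for the other.

Most of the paper is spent on showing that this family is optimal in the first open case. Theorem~\ref{thm:two} gives $c(n,n-2)=\frac87$ for all $n\ge4$. By iteration, Theorem~\ref{thm:general} gives $c(n,k)<\frac{32}{21}$ for all $n$ and $k$. For $k\ge3$, the bounds on $c(n,k)$ compare as follows.
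\begin{center}
\begin{tabular}{lcccc}
\toprule
$n-k$ & $1$ & $2$ & $3$ & $\to\infty$\\
\midrule
lower bound in \cite{KOW} & $1$ & $1$ & $1$ & $1$\\
lower bound here & $1$ & $8/7$ & $29/25$ & $1.1603\ldots$\\
upper bound here & $1$ & $8/7$ & $39/28$ & $32/21=1.5238\ldots$\\
upper bound in \cite{KOW} & $1$ & $3/2$ & $7/4$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
We do not close the gap for $3\le k\le n-3$. All results concern a single equation, which is the case $m=1$ of \cite{KOW}.

\section{Numerical Semigroups: Upper and Lower Bounds}

We begin with the removal of two generators. The upper bounds hold for real $\ba$.

\begin{theorem}\label{thm:two}
Let $n\ge3$ and $\ba\in\R^n$ with $0<a_1\le\dots\le a_n$. Then
\[
\app_{n-2}(\ba)\le\app_{a_1,n-2}(\ba)\le\frac87\cdot\frac{a_1}{2^{n-2}}.
\]
\end{theorem}

Removing generators in pairs leads to a bound for every $k$. For $d\ge0$ let
\[
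\theta(d):=\begin{cases}\frac{32}{21}-\frac{32}{21}\cdot2^{-d}&\text{if $d$ is even},\\[2pt] \frac{32}{21}-\frac{22}{21}\cdot2^{-d}&\text{if $d$ is odd}.\end{cases}
\]

\begin{theorem}\label{thm:general}
Let $1\le k\le n$ and $\ba\in\R^n$ with $0<a_1\le\dots\le a_n$. Then
\[
\app_k(\ba)\le\app_{a_1,k}(\ba)\le\theta(n-k)\cdot\frac{a_1}{2^k}<\frac{32}{21}\cdot\frac{a_1}{2^k}.
\]
\end{theorem}

The next result limits any further improvement, already for integral $\ba$.

\begin{theorem}\label{thm:lower}
Let $2\le k\le n-1$. There is $\ba\in\Z^n$ with $0<a_1\le\dots\le a_n$ and
\[
\app_k(\ba)\ge\psi(n-k)\cdot\frac{a_1}{2^k}.
\]
\end{theorem}

We have $\psi(1)=\theta(1)$, $\psi(2)=\theta(2)$ and $\frac{32}{21}<1.32\cdot\psi(3)$. This yields the following.

\begin{corollary}
For $n\ge4$ we have $c(n,n-2)=\frac87$. For all $2\le k\le n-1$ we have
\[
\psi(n-k)\le c(n,k)<1.32\cdot\psi(n-k).
\]
\end{corollary}

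\begin{example}
For $n=5$ and $k=3$, the construction behind Theorem~\ref{thm:lower} gives
\[
\ba=(28,\,337,\,787,\,1182,\,1190)^\top\qquad\text{and}\qquad b=3524.
\]
None of the integers $3521,\dots,3527$ is a non-negative integer combination of three of these generators. Together with Theorem~\ref{thm:two}, this shows that $\app_3(\ba)=4=a_1/7$.
\end{example}

The equality $c(n,k)=\psi(n-k)$ now holds for $k=2$, for $k=n-1$ and, if $n\ge4$, for $k=n-2$. We conjecture that it holds for all $2\le k\le n-1$.

Theorems~\ref{thm:two} and~\ref{thm:general} are proved in Sections~\ref{sec:reduce} and~\ref{sec:key}. The proof of Theorem~\ref{thm:lower} in Section~\ref{sec:lower} is independent of them.

\section{Proofs of Theorem~\ref{thm:two} and Theorem~\ref{thm:general}}\label{sec:reduce}

Each summand of $b$ plays two roles. Its size decides whether a change keeps the coefficient of $a_1$ non-negative, and its residue modulo $a_1$ decides the error. The following statement keeps these roles apart.

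\begin{proposition}\label{prop:key}
Let $p\ge2$, $M>0$, $\bw\in\R^p_{>0}$ and $\br\in\R^p$. There is $\by\in\Z^p$ with $\by\ge-\one$ and at least two entries equal to $-1$ such that
\[
\bw^\top\by\le0\qquad\text{and}\qquad\dist(\br^\top\by,M\Z)\le\frac{16}7\cdot\frac M{2^p}.
\]
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:two} and~\ref{thm:general}]
Let $b=\sum_i\lambda_ia_i$ with $\lambda_i\in\Z_{\ge0}$. Let $J:=\{i\ge2:\lambda_i>0\}$ and $p:=|J|$, and put $w_i:=\lambda_ia_i$ for $i\in J$. Suppose that $\by\in\Z^J$ satisfies $\by\ge-\one$ and $\bw^\top\by\le0$. Replace $\lambda_i$ by $\lambda_i(1+y_i)$ for $i\in J$, and increase $\lambda_1$ by an integer nearest to $-\bw^\top\by/a_1\ge0$. The result is an element of the semigroup at distance $\dist(\bw^\top\by,a_1\Z)$ from $b$. It avoids every $a_i$ with $y_i=-1$.

If $p\ge1$, then two of the $2^p$ subset sums of $\bw$ are within $a_1/2^p$ of each other modulo $a_1$. The difference of their incidence vectors, with the sign for which $\bw^\top\by\le0$, removes at least one generator with error at most $a_1/2^p$. This is the pigeonhole step of \cite{KOW}. If $p\ge2$, then Proposition~\ref{prop:key} with $\br=\bw$ and $M=a_1$ removes at least two generators with error at most $\frac{16}7a_1/2^p$.

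Apply the first step to approximations with $p=k$ and the second to approximations with $p=k+1$. The triangle inequality gives
\begin{align*}
\app_{a_1,k}(\ba)&\le\app_{a_1,k+1}(\ba)+2^{-k}a_1&&\text{for }k\le n-1,\\
\app_{a_1,k}(\ba)&\le\app_{a_1,k+2}(\ba)+\tfrac87\cdot2^{-k}a_1&&\text{for }k\le n-2.
\end{align*}
Moreover, $\app_{a_1,n}(\ba)=0$. Since $\theta(0)=0$, $\theta(1)=1$ and $\theta(d)=\frac87+\frac14\theta(d-2)$, Theorem~\ref{thm:general} follows by induction on $n-k$. Theorem~\ref{thm:two} is the case $n-k=2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{sec:key}

The proof is by contradiction. We place subset sums on a circle of length $M$ and show that only a few difference vectors can produce a short gap between neighbouring sums. Each such vector accounts for a limited share of the gaps, so the circle must be long.

We call the indices $1,\dots,p$ \emph{items}, and $w_i$ is the weight of item $i$. The \emph{saving} of $\bz\in\Z^p$ is $g(\bz):=-\bw^\top\bz$. A real number $\ell$ is a \emph{loss} of $\bz$ if $\ell\equiv-\br^\top\bz\pmod M$. Savings and losses are additive in $\bz$. A \emph{move} is an integer vector $\bz\ge-\one$, and it \emph{drops} the items $i$ with $z_i=-1$. A \emph{sign vector} is a non-zero element of $\{-1,0,1\}^p$. A vector is \emph{on} $I$ if its support lies in $I$. ``Drops two items'' always means at least two.

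Suppose that the proposition fails. Only finitely many moves have non-negative saving. So we can scale $\br$ and $M$ such that
\begin{equation}\label{eq:M}
M<\tfrac7{16}\cdot2^p
\end{equation}
and the following holds.
\begin{itemize}
\item[(H)] No move that drops two items and has non-negative saving has a loss in $(-1,1)$.
\end{itemize}
Applying (H) to $-\be_1-\be_2$ gives $M\ge2$.

A sufficiently small perturbation of $\bw$ creates no new moves with non-negative saving, because all candidates lie in a fixed finite set. We may therefore assume that $g(\bz)\ne0$ for every non-zero $\bz\in\Z^p$. We are also free to scale $\bw$, to replace $\br$ by $-\br$, and to change each $r_i$ by a multiple of $M$.

An \emph{exchange of $j$} is a vector $\one_K-\be_j$ with $j\notin K$ and positive saving. All items in $K$ are then lighter than $j$. By (H),
\begin{equation}\label{eq:exch}
\text{every sign vector with positive saving and a loss in $(-1,1)$ is an exchange.}
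\end{equation}

\begin{lemma}\label{lem:pair}
Let $\by=\one_K-\be_j$ and $\by'=\one_{K'}-\be_{j'}$ be distinct exchanges with $w_j\ge w_{j'}$.
\begin{itemize}
\item[(a)] If $j'\notin K$, in particular if $j=j'$, then $\by-\by'$ is a sign vector.
\item[(b)] If $j\ne j'$, then $\by-\by'$ is a move that drops $j$. Moreover, $\by+\kappa\by'$ is a move that drops $j$ and $j'$, where $\kappa=2$ if $j'\in K$ and $\kappa=1$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
The items in $K'$ are lighter than $j'$, so $j\notin K'$. All claims now follow entry by entry.
\end{proof}

Let $X\subseteq\Z^p$ be finite with $|X|\ge2$. Order $X$ cyclically by the position of $\br^\top\bx$ on the circle $\R/M\Z$, breaking ties arbitrarily. If $\bx'$ follows $\bx$, then the arc between them is a \emph{gap} that \emph{starts} at $\bx$ and has \emph{vector} $\bx-\bx'$. The length of a gap is a loss of its vector, and the $|X|$ lengths add up to $M$. A gap with vector $\bz$ starts in $X\cap(X+\bz)$. In particular, if $X=\{0,1\}^I$, then a vector with $q$ non-zero entries accounts for at most a share $2^{-q}$ of the gaps.

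Call item $i$ \emph{small} if $\dist(r_i,M\Z)<1$. We contradict \eqref{eq:M} in three cases, according to the number of small items.

\subsection*{Case 1: at least two small items}

Let $r_1,r_2\in(-1,1)$, with $w_1\le w_2$ and $w_1+w_2=1$. By (H) we have $|r_1+r_2|\ge1$. So we may assume that $r_1,r_2>0$ and $T:=r_1+r_2\ge1$. For $C\ge0$ put
\[
\beta(C):=\max\left\{\lfloor C/w_1\rfloor r_1,\ \lfloor C/w_2\rfloor r_2\right\}.
\]

\begin{lemma}\label{lem:beta}
We have $\beta(2)\ge\frac32T$. If $C\ge2$, $C'\ge0$ and $C+C'\ge3$, then $\beta(C)+\beta(C')\ge2T$.
\end{lemma}

\begin{proof}
If $w_1\le\frac13$, then $\beta(2)\ge\frac14\cdot6r_1+\frac34\cdot2r_2=\frac32T$. Otherwise $w_2<\frac23$, and $\beta(2)\ge3\max\{r_1,r_2\}\ge\frac32T$. For the second claim we distinguish three ranges of $C'$.
\begin{itemize}
\item If $C'\ge2w_1$, then $\beta(C')\ge2r_1$ and $\beta(C)\ge2r_2$.
\item If $w_1\le C'<2w_1$, then $\beta(C')\ge r_1$. Also $C>3w_2$, so $\beta(C)\ge3\max\{r_1,r_2\}\ge r_1+2r_2$.
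\item If $C'<w_1$, then $C>2w_1+3w_2$. For $w_2\le2w_1$ this gives $\beta(C)\ge4\max\{r_1,r_2\}\ge2T$. For $w_2>2w_1$ it gives $\beta(C)\ge\frac13\cdot6r_1+\frac23\cdot3r_2=2T$.\qedhere
\end{itemize}
\end{proof}

Let $I:=\{3,\dots,p\}$, which is non-empty by \eqref{eq:M} and $M\ge2$. Let $\bz$ be a move on $I$ that drops an item, with $g(\bz)\ge-1$ and with a loss $\ell>-1-T$. We claim that
\begin{equation}\label{eq:rule1}
\ell\ge\beta(1+g(\bz))+1-T.
\end{equation}
Indeed, fix $i\in\{1,2\}$ and let $\mu=0,1,\dots,\lfloor(1+g(\bz))/w_i\rfloor$. The moves $\bz-\be_1-\be_2+\mu\be_i$ drop two items and have non-negative saving. Their losses $\ell+T-\mu r_i$ start above $-1$ and decrease in steps smaller than $1$. By (H) all of them are at least $1$, which proves \eqref{eq:rule1}.

Now let $\by$ be a sign vector on $I$ with a loss $\gamma\in[0,2)$. Suppose that $\gamma\le T-1$, and apply \eqref{eq:rule1} to the one of $\pm\by$ that has positive saving. We get $\beta(1)\le2(T-1)<2r_1$, which is false because $w_1\le\frac12$. Hence $|\gamma-T|<1$.

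The sign vector $\by+\be_1+\be_2$ has loss $\gamma-T$, and its negative drops two items. By (H) it has positive saving, and by \eqref{eq:exch} it is an exchange. So $\by$ is an exchange with $g(\by)>1$. From \eqref{eq:rule1} and Lemma~\ref{lem:beta} we obtain
\[
\gamma\ge\beta(2)+1-T\ge1+\tfrac12T\ge\tfrac32.
\]

Suppose that there are two such vectors $\by$ and $\by'$, with losses $\gamma$ and $\gamma'$, named as in Lemma~\ref{lem:pair}. Since $|\gamma-\gamma'|<\frac12$, the bound just proved shows that $\by-\by'$ is not a sign vector. Thus $j\ne j'$, and $\by-\by'$ is a move that drops an item. Put $C:=1+g(\by')\ge2$ and $C':=1+g(\by-\by')$, so that $C+C'\ge3$. If $C'\ge0$, then \eqref{eq:rule1} for $\by'$ and for $\by-\by'$ gives
\[
\gamma=\gamma'+(\gamma-\gamma')\ge\beta(C)+\beta(C')+2-2T\ge2.
\]
If $C'<0$, then $C\ge3$. Lemma~\ref{lem:beta} for the pair $(C,0)$ gives $\beta(C)\ge2T$, and so $\gamma'\ge1+T\ge2$. Both conclusions are contradictions.

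Hence all gaps of $\{0,1\}^I$ have length at least $\frac32$, and at least half of them have length at least $2$. This gives $M\ge\frac74\cdot2^{p-2}$, contrary to \eqref{eq:M}.

\subsection*{Case 2: exactly one small item}

Let $r_1=\tau\in[0,1)$, $w_1=1$ and $I:=\{2,\dots,p\}$. It suffices to show that the gaps of $\{0,1\}^I$ have average length at least $\frac78$. Let $\bz$ be a move on $I$ with a loss $\ell>-1$, and let $\mu\in\Z_{\ge0}$. Applying (H) to $\bz-\be_1$, and successively to $\bz,\bz+\be_1,\dots,\bz+\mu\be_1$, gives
\begin{align}
\ell&\ge1-\tau&&\text{if $\bz$ drops an item and $g(\bz)\ge-1$},\label{eq:rule2a}\\
\ell&\ge1+\mu\tau&&\text{if $\bz$ drops two items and $g(\bz)\ge\mu$}.\label{eq:rule2b}
\end{align}

Call a sign vector $\by$ on $I$ \emph{short} if it has a loss $\gamma\in[0,1)$. If such a vector satisfied $\by\le\bm0$, then \eqref{eq:exch} would give $\by=-\be_j$, and $j$ would be small. So $-\by$ drops an item, and \eqref{eq:rule2a} forces $g(-\by)<-1$. By \eqref{eq:exch} and \eqref{eq:rule2a}, every short vector is therefore an exchange $\one_K-\be_j$ with
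\[
K\ne\emptyset,\qquad g(\by)>1,\qquad\gamma\ge1-\tau.
\]
In particular, it accounts for at most a quarter of the gaps.

Let $\by$ and $\by'$ be distinct short vectors with losses $\gamma$ and $\gamma'$, named as in Lemma~\ref{lem:pair}. We claim that
\begin{equation}\label{eq:nested}
j'\in K,\qquad g(\by')>g(\by)+1,\qquad\gamma+\gamma'\ge\tfrac32.
\end{equation}
First let $j\ne j'$. Applying \eqref{eq:rule2b} to $\by+\kappa\by'$ gives $\gamma+\kappa\gamma'\ge1+(1+\kappa)\tau$, and hence $\gamma'>\tau$. So the loss $\gamma-\gamma'$ of $\by-\by'$ lies in $(-1,1-\tau)$, and \eqref{eq:rule2a} yields $g(\by')>g(\by)+1$. If $j'\notin K$, then $\kappa=1$ and $\by'-\by$ is a move that drops $j'$. The same argument then yields $g(\by)>g(\by')+1$, which is absurd. Thus $j'\in K$. Now $g(\by+2\by')>5$, and \eqref{eq:rule2b} gives $\gamma+2\gamma'\ge1+5\tau$. Adding $3\gamma+2\gamma'\ge5(1-\tau)$ proves $\gamma+\gamma'\ge\frac32$.

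Next let $j=j'$. Then one of $\pm(\by-\by')$ is short. It is an exchange of an item that is lighter than $j$ and lies in exactly one of $K$ and $K'$. By the previous paragraph, this item lies in both sets. So this case does not occur, and \eqref{eq:nested} is proved.

There are at most two short vectors. Otherwise, take short exchanges $\by^1,\by^2,\by^3$ of items $j_1,j_2,j_3$ in order of increasing weight. By \eqref{eq:nested}, the vector $\by^3-\by^2+\by^1$ is a move that drops $j_3$ and $j_1$ and has saving greater than $2$. It has a loss in $(-1,1+\tau)$, which contradicts \eqref{eq:rule2b}.

If there are two short vectors, then the average gap length is at least $1-\frac14(2-\gamma-\gamma')\ge\frac78$. The same bound is clear if there is none, or only one with $\gamma\ge\frac12$.

It remains to treat a unique short vector $\by=\one_K-\be_j$ with $\gamma<\frac12$. Here $\tau\ge1-\gamma>\gamma>0$. We claim that no sign vector on $I$ has a loss in $[1,2-2\gamma)$. This finishes Case~2, because the average gap length is then at least $\frac14\gamma+\frac34(2-2\gamma)>\frac78$.

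Suppose otherwise, and choose a sign vector $\bu$ on $I$ with the smallest loss $\gamma'$ in this interval. Note that $\bu\ne\by$, as $M\ge2$. The sign vector $\bv:=\bu+\be_1$ has loss $\gamma'-\tau\in(0,1-\gamma)$. If $g(\bv)<0$, then $-\bv$ is an exchange of item $1$. Since $w_j>1=w_1$ and $1\notin K$, the move $\by-\bv$ then drops $j$ and $1$, and it violates (H). So $g(\bv)>0$, and $\bu$ is an exchange of some $j'\in I$ with $g(\bu)>1$.

If $j'=j$, then $\bu-\by$ is a sign vector on $I$ with loss $\gamma'-\gamma\in(0,\gamma')$. By the choice of $\bu$ it is short. It differs from $\by$ because it does not drop $j$, and this contradicts uniqueness. If $j'\ne j$, then Lemma~\ref{lem:pair} provides $\kappa,\kappa'\in\{1,2\}$ such that $\kappa\by+\kappa'\bu$ is a move that drops two items. Its saving exceeds $\kappa+\kappa'$. So \eqref{eq:rule2b} gives the contradiction
\[
1\le\kappa(\gamma-\tau)+\kappa'(\gamma'-\tau)\le(\gamma-\tau)+2(\gamma'-\tau)<(2\gamma-1)+2(1-\gamma)=1.
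\]

\subsection*{Case 3: no small item}

Let $\delta$ be the smallest absolute value of a loss of a sign vector. The gaps of $\{0,1\}^p$ and \eqref{eq:M} show that $\delta<\frac7{16}$. After replacing $\br$ by $-\br$ if necessary, there is an exchange $\by=\one_K-\be_j$ with loss $\delta$. Since no item is small, $K\ne\emptyset$. We count the gaps of the box
\[
X:=\{\bx\in\Z^p:\bm0\le\bx\le\one+\by\},\qquad|X|=\left(\tfrac32\right)^{|K|}\cdot2^{p-1}.
\]
Let $\bz\in X-X$ have positive saving and a loss $\ell$. One of the following holds.
\begin{itemize}
\item[(i)] We have $z_i=-1-y_i$ for some $i\ne j$. Then the move $\by+\bz$ drops $i$ and $j$, so $|\delta+\ell|\ge1$.
\item[(ii)] All negative entries of $\bz$ equal $-1$ and belong to $K$. Then $\by+2\bz$ is a move that drops two items, so $|\delta+2\ell|\ge1$.
\end{itemize}
In both cases
\begin{equation}\label{eq:box}
\ell\ge\tfrac12(1-\delta)>\tfrac9{32}\qquad\text{or}\qquad\ell\le-\tfrac12.
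\end{equation}
In particular, every gap of $X$ has length at least $\frac12(1-\delta)$.

\medskip\noindent\textbf{Case 3.1: $|K|\ge3$.} Then $M>\frac9{32}\cdot\frac{27}{16}\cdot2^p>\frac7{16}\cdot2^p$, contrary to \eqref{eq:M}.

\medskip\noindent\textbf{Case 3.2: $|K|=2$.} Let $K=\{1,2\}$ with $w_1<w_2$, and let $\bz$ be the vector of a gap shorter than $\frac12$. By \eqref{eq:box}, $-\bz$ cannot have positive saving. So $\bz$ has positive saving, and it satisfies (ii) because $\delta+\frac12<1$. Thus $z_1,z_2\ge-1$, and all other entries lie in $\{0,1\}$. Positive saving also forces $z_2\le1$, and it forces $z_2=-1$ if $z_1=2$.

Suppose that two distinct such vectors both have $z_1=2$, or both have $z_1\le1$. Then their difference lies in $X-X$ and has a loss of absolute value below $\frac12-\frac9{32}$, contrary to \eqref{eq:box}. So there is at most one vector of each type.

The vector with $z_1=2$ accounts for at most a share $\frac13\cdot\frac23=\frac29$ of the gaps. The vector with $z_1\le1$ is a sign vector, so its gaps have length at least $\max\{\delta,\frac12(1-\delta)\}\ge\frac14(1+\delta)$. It has at least two non-zero entries because no item is small, so its share is at most $\frac49$. Hence the average gap length is at least
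\[
\frac29\cdot\frac{1-\delta}2+\frac49\cdot\frac{1+\delta}4+\frac13\cdot\frac12=\frac7{18}.
\]
This gives $M\ge\frac7{18}\cdot\frac98\cdot2^p=\frac7{16}\cdot2^p$, contrary to \eqref{eq:M}.

\medskip\noindent\textbf{Case 3.3: $|K|=1$.} Let $\by=\be_1-\be_2$ and $I:=\{3,\dots,p\}$. We first show that
\begin{equation}\label{eq:sep}
\text{no sign vector on $I$ has a loss in $(-1,1)$.}
\end{equation}
Otherwise there is such an exchange $\bu=\one_J-\be_i$. We have $J\ne\emptyset$, and its loss $\ell$ lies in $[1-\delta,1)$ by (i). Both $\bu-\by$ and $\by-\bu$ are moves that drop two items, with losses $\pm(\ell-\delta)\in(-1,1)$. One of them violates (H).

Let $Z$ be the set of all $\bz\in X-X$ with $z_1=\pm1$, positive saving, and a loss $\ell(\bz)\in(-1,1)$. These vectors are exchanges, and $|\ell(\bz)|\ge\delta$. Each has a non-zero entry in $I$, since item $1$ is not small. If $z_1=1$, then $\ell(\bz)\ge1-\delta$ by (i). We prove in three steps that
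\begin{equation}\label{eq:def}
\sum_{\bz\in Z}\bigl(1-|\ell(\bz)|\bigr)\le1-\delta.
\end{equation}

\emph{At most one $\bz\in Z$ has $z_1=-1$.} Suppose that $\bz$ and $\bz'$ are two such vectors, with $\ell(\bz)\ge\ell(\bz')$. Their difference is a sign vector on $I$, so $\ell(\bz)-\ell(\bz')\ge1$ by \eqref{eq:sep}. Hence $\ell(\bz)>0>\ell(\bz')$, and so $\ell(\bz')\le-\delta$. The move $\by+\bz+\bz'$ drops $1$ and $2$ and has a loss in $(-1,1)$, contrary to (H).

\emph{At most one $\bz\in Z$ has $z_1=1$.} Suppose that $\bz$ and $\bz'$ are two such vectors. They are exchanges of items $i,i'\in I$, say with $w_i\ge w_{i'}$. The vector $\bz-\bz'$ is on $I$ and has a loss in $[-\delta,\delta]$. By \eqref{eq:sep} it is not a sign vector, so $z_{i'}=1$ by Lemma~\ref{lem:pair}. The move $\by-\bz$ drops $2$ and $i'$, and the move $\bz'-2\by$ drops $1$ and $i'$. Both have a loss in $(-1,1)$. So (H) gives $g(\bz)>g(\by)$ and $g(\bz')<2g(\by)$. Then the move $\bz-\bz'+\by$ has positive saving, drops $i$ and $2$, and has a loss in $[0,2\delta]$. This contradicts (H).

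\emph{Inequality \eqref{eq:def} holds.} This is clear if $|Z|\le1$. Otherwise $Z=\{\bz,\bz'\}$, where $z_1=1$, $\bz$ is an exchange of some $i\in I$, and $\bz'$ is an exchange of item $1$. Since $i$ is heavier than $1$, we have $z'_i=0$. The move $\by+\bz+\bz'$ drops $2$ and $i$, so $\delta+\ell(\bz)+\ell(\bz')\ge1$. Hence $\ell(\bz')>-\delta$, and therefore $\ell(\bz')\ge\delta$. The move $\by-\bz'$ drops $2$ and an item of $I$, and it has a loss in $(-1,0]$. So $g(\bz')>g(\by)$. Finally, the move $\bz+\bz'-\by$ has positive saving and drops $1$ and $i$. Thus $\ell(\bz)+\ell(\bz')-\delta\ge1$, which is \eqref{eq:def}.

Define the \emph{deficit} of a gap of length $\gamma$ as $\max\{0,1-\gamma\}$. If the vector of the gap has first entry $0$, then the deficit is $0$ by \eqref{eq:sep}. If the first entry is $\pm2$, then the deficit is at most $\delta$ by (i). Any other gap with positive deficit has vector $\pm\bz$ for some $\bz\in Z$. The sign is that of $\ell(\bz)$, which is non-zero by \eqref{eq:box}.

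Split $X$ into the layers $x_1=0,1,2$, each with $2^{p-2}$ points. The gaps with positive deficit that belong to a fixed $\bz\in Z$ start in at most half of the points of any layer. They start in at most one of the two outer layers. No gap whose vector has first entry $\pm2$ starts in the middle layer.

We measure deficits in units of $2^{p-2}$. By \eqref{eq:def}, the gaps starting in the middle layer have total deficit at most $\frac12(1-\delta)$. Those starting in the outer layers have total deficit at most
\[
2\delta+\frac12\sum_{\bz\in Z}\max\{0,\,1-|\ell(\bz)|-\delta\}\le2\delta+\frac{1-2\delta}2.
\]
The two bounds add up to $1+\frac\delta2$. Hence $M\ge(3-1-\frac\delta2)\cdot2^{p-2}>\frac7{16}\cdot2^p$. This last contradiction proves Proposition~\ref{prop:key}.\qed

\section{Instances with Large Error for Every $k\ge2$}\label{sec:lower}

The instances have two groups of generators besides $a_1$. The residues of the first group are powers of two, as in \cite[Proposition~1]{KOW}. The second group follows Sylvester's sequence, as in \cite{KK} and \cite[Proposition~2]{KOW}, and its residues fit below the lowest binary digit.

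An approximation could try to omit a binary generator and replace it by a carry from the second group. We give each binary generator the same leading term as the largest Sylvester generator. A carry then always costs more than it saves.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $d:=n-k\ge1$, $h:=k-2\ge0$, and
\[
\rho:=\frac1{2\varphi(d)+1},\qquad\varepsilon:=\varphi(d)\cdot\rho,\qquad L:=2^{h+1}t_{d+1}.
\]
Then $\rho\le\frac12$ and $\rho+2\varepsilon=1$. Consider the $n$ generators
\[
a_1:=2^h,\qquad u_j:=\frac L2+2^j\quad(0\le j<h),\qquad v_i:=\frac L{t_i+1}+\frac\rho{t_i}\quad(0\le i\le d).
\]
They are rational, and the claimed inequality is invariant under scaling. So it suffices to prove it for these numbers. Since $t_{d+1}=\prod_{i=0}^d(t_i+1)$, the leading terms $L/2$ and $L/(t_i+1)$ are positive multiples of $2^{h+1}$. In particular, $a_1$ is the smallest generator.

Let $b$ be the sum of all generators. We have $\frac1{t_i+1}=\frac1{t_i}-\frac1{t_{i+1}}$ and $\sum_{i=0}^d\rho/t_i=\rho+\varepsilon=1-\varepsilon$. Therefore
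\[
b=LW+2^{h+1}-\varepsilon,\qquad\text{where }W:=\frac h2+1-\frac1{t_{d+1}}.
\]
Let $\bar b=\lambda a_1+\sum_jx_ju_j+\sum_iz_iv_i$ have non-negative integer coefficients and satisfy $|\bar b-b|<\varepsilon$. We show that at least $k+1$ coefficients are positive. Write
\[
N:=\sum_jx_j,\qquad U:=\sum_i\frac{z_i}{t_i+1},\qquad B:=\lambda2^h+\sum_jx_j2^j,\qquad V:=\rho\sum_i\frac{z_i}{t_i},
\]
so that $\bar b=L(N/2+U)+B+V$. Both $L(N/2+U)$ and $LW$ are multiples of $2^{h+1}$, and $\bar b<LW+2^{h+1}$. Hence
\begin{equation}\label{eq:cap}
\frac N2+U\le W<\frac h2+1.
\end{equation}
Moreover, $B+V$ lies in $(-2\varepsilon,0)+2^{h+1}\Z$, and $B$ is an integer. So the carry $q:=\lfloor V\rfloor$ satisfies
\begin{equation}\label{eq:carry}
V>q+\rho\qquad\text{and}\qquad B+q\equiv-1\pmod{2^{h+1}}.
\end{equation}
From $t_i+1\le2t_i$ and $\rho\le\frac12$ we get $U\ge V/(2\rho)>q+\frac12$. Inserting this into \eqref{eq:cap} and using integrality gives
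\begin{equation}\label{eq:count}
N+2q\le h.
\end{equation}

By \eqref{eq:carry}, the last $h$ binary digits of $q+\sum_jx_j2^j$ are ones. This number is a sum of $N+q$ powers of two, where $q$ counts as $q$ copies of $2^0$. Such a sum has at most $N+q$ ones in its binary expansion, and it has fewer if two summands coincide; compare \cite[Lemma~4]{KOW}. Together with \eqref{eq:count}, this forces $q=0$, $N=h$, and $x_j=1$ for all $j$.

Now $B=(\lambda+1)2^h-1$, so \eqref{eq:carry} shows that $\lambda$ is odd and hence positive. From \eqref{eq:cap} we get $U<1$, and so $z_i\le t_i$ for all $i$. Each index $i$ therefore contributes at most $\rho$ to $V$. As $V>\rho$, at least two of the $z_i$ are positive.

In total, at least $1+h+2=k+1$ coefficients are positive. We conclude that
\[
\app_k(\ba)\ge\varepsilon=\frac{4\varphi(d)}{2\varphi(d)+1}\cdot\frac{2^h}{2^k}=\psi(n-k)\cdot\frac{a_1}{2^k}.\qedhere
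\]
\end{proof}

\end{document}
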